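# Sharp Generalization Bounds for Hash Learning with Multiple Codewords

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how well a kernel hash function generalizes when it is learned jointly with a codebook in Hamming space. The theorem of Huang, Georgiopoulos and Anagnostopoulos for this model is restricted to labeled data and to one codeword per class. We remove both restrictions. With $C$ classes, $S\ge2$ codewords per class, per-bit complexity $d$ and $N$ labeled samples, the generalization gap is $O\big(\sqrt{(CS+d)\log S/N}\big)$ whenever the code length $B$ is polynomial in $S$. Arbitrary code lengths cost at most an extra factor of order $\sqrt{\log\log B}$. With unlabeled data, $\log S$ becomes $\log(CS)$. A lower bound shows that both terms, including their logarithmic factor, are necessary for every fixed kernel norm $p>1$. It also shows that the $N^{-3/4}$ complexity term of the original theorem cannot hold.

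## 1 Introduction

Large retrieval systems store short binary codes in place of their data and answer queries by Hamming distance. The \*Supervised Hash Learning (\*SHL) framework of [1] learns such codes together with a set of codewords. Each bit is the sign of a Multiple Kernel Learning (MKL) predictor. A labeled sample is drawn toward the nearest codeword of its class, and an unlabeled one toward the nearest codeword overall.

The generalization theorem of [1] treats only labeled data with a single codeword per class. In that case the loss is an average over bits, and each bit can be analyzed separately. In the full model, the choice of the nearest codeword couples all the bits.

We analyze the full model. The costs of the codebook and of the hash function turn out to add, and the coupling multiplies their sum by $\log S$. The bound carries no power of $\log N$, and it is optimal over a wide range of code lengths.

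In Sec. 2 we review earlier work, and in Sec. 3 we set up the model. Next, Sec. 4 develops an inequality for the Rademacher complexity of a minimum over a convex hull. Finally, Sec. 5 gives the upper and lower bounds. Proofs are collected in the appendices.

## 2 Related Work

The relevant bounds fall into three groups.

The first group concerns a single binary classifier. The Rademacher complexity of $\ell_p$-norm MKL is $O(\sqrt{d/N})$, with $d$ as in (1) below [2], [3]. Tight margin bounds are known for halfspaces and for voting over finite classes [4]. For $S=1$ and labeled data, scalar contraction and a union bound over the $2^C$ labelings of a bit give the rate $\sqrt{(C+d)/N}$. We claim no novelty for that case.

The second group concerns vector-valued classes. Applied to our loss, Maurer's inequality [5] gives $\sqrt{S(CS+d)/N}$, which has the right order only for bounded $S$. The inequality of Foster and Rakhlin [6] gives $\sqrt{(CS+Sd)/N}\,\log^{3/2+\epsilon}N$. The closest method is the sup-norm covering argument of Lei, Dogan, Zhou and Kloft [7]. Carried over from linear models to ours, it already yields the sum $CS+d$, but with a polylogarithmic factor in $NS$ of order at least $\log^{3/2}N$. For polynomial code lengths we replace this factor by the optimal $\sqrt{\log S}$.

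The third group concerns $k$-means, where the excess risk is $O(\sqrt{k\log k/N})$ [8]; see also [9]. There the data have a fixed Euclidean representation, whereas here the representation is learned.

Finally, our proofs borrow several ideas. These are Pisier's construction of convex functions from martingales [10], the information bottleneck [11], entropy-efficient decompositions of measures [12], chaining with mutual information [13], and the "shrinking dartboard" form of exponential weights [14]. We also use vote sampling [15], Barron's Fourier argument [16], a Gaussian identity familiar from [17], the Poisson estimator of an exponential [18], and the Kővári–Sós–Turán count [19].

## 3 Formulation

We write $[\cdot]$ for the Iverson bracket and $\mathbb N_K=\{1,\dots,K\}$. Logarithms are natural, and $\lesssim$ hides absolute constants. The symbols $H$, $I$ and $\mathrm{KL}$ denote entropy, mutual information and relative entropy. The vector $\sigma$ is uniform on $\{\pm1\}^N$. We make the usual measurability assumptions on suprema.

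Let $k_1,\dots,k_M$ be kernels on $\mathcal X$ with feature maps $\phi_m$ and $k_m(x,x)\le r^2$. For $p\ge1$, each bit is the sign of a function in
$$\mathcal F=\Big\{x\mapsto\sum_m\sqrt{\theta_m}\langle w_m,\phi_m(x)\rangle+\beta:\ \sum_m\|w_m\|^2\le R^2,\ \theta\succeq0,\ \|\theta\|_p\le1,\ \beta\in\mathbb R\Big\}.$$
This is the class of [1]. For a margin $\rho>0$ and $p'=p/(p-1)$, put
$$A=\frac{R^2r^2M^{1/p'}}{\rho^2},\qquad d=(1+A)\min\{p',\log(eM)\}.\tag{1}$$

A codebook $\mu$ consists of $K=CS$ codewords $\mu_i\in\{\pm1\}^B$. A sample is a pair $(x,l)$ with $l\in\{0,1,\dots,C\}$, where $l=0$ means "unlabeled". For $l\ge1$, the set $\mathcal I_l$ indexes the $S$ codewords of class $l$, and $\mathcal I_0=\mathbb N_K$. Let $S_*=S$ if samples are almost surely labeled, and $S_*=K$ otherwise.

For $\mathbf f\in\mathcal F^B$ and i.i.d. samples $(x_n,l_n)$, $n\in\mathbb N_N$, define
$$er(\mathbf f,\mu)=\mathbb E\min_{i\in\mathcal I_l}\frac1B\sum_b[\mu_{i,b}f_b(x)\le0],\qquad \widehat{er}(\mathbf f,\mu)=\frac1N\sum_n\min_{i\in\mathcal I_{l_n}}\frac1B\sum_b[\mu_{i,b}f_b(x_n)<\rho].$$
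Thus $er$ is the expected normalized Hamming distance to the nearest admissible codeword, with zeros counted as errors. Let $\widehat{er}_{\rm h}$ denote $\widehat{er}$ with $[u<\rho]$ replaced by the hinge $(1-u/\rho)_+$. For $\rho=1$, this is the normalized training loss of \*SHL.

Our bounds involve the factor
$$L(S,J)=1+\log S\cdot\log\Big(e+\frac{J}{\log S}\Big)\quad(S\ge2),\qquad L(1,J)=1.$$
It has order $\log(2S)$ whenever $J\lesssim\log S$.

## 4 Tracking the Nearest Codeword

Averaging over bits places the distances to the codewords in a convex hull. We therefore use a complexity measure that convex hulls preserve.

**Definition 1.** For a set $\mathcal G$ of real or complex vectors, its *martingale variation* is
$$\mathcal V(\mathcal G)=\sup\Big(\mathbb E\sum_{j\ge1}\big\|\mathbb E[g|\mathcal A_j]-\mathbb E[g|\mathcal A_{j-1}]\big\|_\infty^2\Big)^{1/2}.$$
The supremum is over random elements $g\in\mathcal G$ and filtrations $(\mathcal A_j)$ on finite probability spaces.

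Enlarging the probability space shows that $\mathcal V(\operatorname{conv}\mathcal G)=\mathcal V(\mathcal G)$.

Throughout this section, $\mathcal G\subset[0,1]^{N\times S}$ satisfies $\mathcal V(\mathcal G)^2\le D$ with $D\ge1$. The integer $J\ge0$ satisfies $4^JD\le N$, and $L=L(S,J)$. The array $X\in\operatorname{conv}\mathcal G$ is an arbitrary function of $\sigma$.

We first reveal $X$ in stages, with a single information budget for all stages.

**Proposition 1.** *There are finitely valued $U_0,\dots,U_J$, jointly distributed with $\sigma$, with the following properties. Let $\mathcal A_j$ be generated by $U_0,\dots,U_j$, and let $X^j=\mathbb E[X|\mathcal A_j]$ and $I_j=I(\sigma;\mathcal A_j)$. Then*
$$\sum_{j=0}^J4^{-j}I_j\le6D,\tag{2}$$
*and, for all $n,s,j$ and real $t$,*
$$\mathbb E\big[e^{t(X_{n,s}-X^j_{n,s})}\,\big|\,\mathcal A_j\big]\le e^{4^{-j}t^2/4}.\tag{3}$$

Adjoin to $\mathcal A_0$ a random seed independent of $(\sigma,U_0,\dots,U_J)$. This affects neither (2) nor (3). In each row, we can then follow the minimum while rarely changing the index.

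**Proposition 2.** *For each $n$ there are $\mathcal A_j$-measurable indices $s_{n,j}$, $0\le j\le J$, such that*
$$\mathbb E\sum_{j=1}^J[s_{n,j}\ne s_{n,j-1}]\Big(1+4^j\big(X^j_{n,s_{n,j}}-X^j_{n,s_{n,j-1}}\big)^2\Big)\lesssim L.\tag{4}$$
*Moreover, $Y_n=X^J_{n,s_{n,J}}$ satisfies*
$$\mathbb E\big(Y_n-\min_sX_{n,s}\big)^2\lesssim4^{-J}L.\tag{5}$$

Between two changes of index, the tracked value is linear in $X$. As a result, a row contributes to the bound only when its index changes.

**Proposition 3.** *We have $\mathbb E\sum_n\sigma_nY_n\lesssim\sqrt{NDL}$.*

Take the largest admissible $J$, and let $X(\sigma)$ nearly attain the supremum below. Then (5) and Proposition 3 give
$$\mathbb E\sup_{X\in\operatorname{conv}\mathcal G}\sum_n\sigma_n\min_sX_{n,s}\lesssim\sqrt{ND\,L(S,\log N)}.\tag{6}$$
For $N<D$, inequality (6) is trivial. The three propositions are proved in Appendices A–C.

## 5 Generalization Performance

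**Definition 2.** The empirical Rademacher complexity of a class $\mathcal H$ at $z_1,\dots,z_N$ is $\frac1N\mathbb E\sup_{g\in\mathcal H}\sum_n\sigma_ng(z_n)$. Its expectation over the sample is $\Re_N(\mathcal H)$.

For a $[0,1]$-valued class, with probability at least $1-\delta$, every $g\in\mathcal H$ satisfies [20, Theorem 3.1]
$$\mathbb Eg\le\frac1N\sum_ng(z_n)+2\Re_N(\mathcal H)+\sqrt{\frac{\log(1/\delta)}{2N}}.\tag{7}$$

Two lemmas connect Sec. 4 to hashing. In both, we rescale so that $\rho=1$. We write $\mathcal F_0$ for the part of $\mathcal F$ with $|\beta|\le1+\sqrt A$, and set
$$\Lambda=2(1+\sqrt A),\qquad\kappa=3\min\{p',\log(eM)\}.$$
Note that $\Lambda^2\kappa\lesssim d$.

**Lemma 1.** *There are a probability measure $P$ and a random function $h:\mathcal X\to[-1,1]$ such that each $f\in\mathcal F_0$ has a probability measure $Q_f$ with*
$$f(x)=\Lambda\,\mathbb E_{Q_f}h(x)\ \text{ for all }x,\qquad \mathrm{KL}(Q_f\|P)\le\kappa.$$

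**Lemma 2.** *Let $\psi:\mathbb R\to[0,1]$ be smooth, constant on $(-\infty,-1]$ and zero on $[1,\infty)$. For any $x_1,\dots,x_N$, the set*
$$\mathcal G_\psi=\big\{(\psi(\nu_if(x_n)))_{n\le N,\,i\le K}:\ \nu\in\{\pm1\}^K,\ f\in\mathcal F_0\big\}$$
*satisfies $\mathcal V(\mathcal G_\psi)^2\le c_\psi(K+d)$, where $c_\psi$ depends only on $\psi$.*

The lemmas are proved in Appendices D and E. We can now state the main result.

**Theorem 3.** *There is an absolute constant $c$ with the following property. For any distribution, any $\rho>0$ and any $0<\delta<1$, with probability at least $1-\delta$, all $\mathbf f\in\mathcal F^B$ and all codebooks $\mu$ satisfy*
$$er(\mathbf f,\mu)\le\widehat{er}(\mathbf f,\mu)+c\sqrt{\frac{(CS+d)\,L(S_*,\log\min\{B,N\})}{N}}+\sqrt{\frac{\log(1/\delta)}{2N}}.\tag{8}$$
*Likewise, with probability at least $1-\delta$, they all satisfy*
$$er(\mathbf f,\mu)\le\widehat{er}_{\rm h}(\mathbf f,\mu)+c\sqrt{\frac{(CS+d)\,L(S_*,\log N)}{N}}+2\sqrt{\frac{\log(1/\delta)}{2N}}.\tag{9}$$

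The next theorem is a converse.

**Theorem 4.** *There are absolute constants $c_1,c_2>0$ with the following property. Suppose that*
$$\min\{A,B\}\ge c_1\log^2(2S),\qquad N\ge c_1(CS+A)\log^2(2S).$$
*Then there are kernels as in Sec. 3 and a distribution of labeled samples for which, with probability at least $1/16$, some $\mathbf f\in\mathcal F^B$ and some $\mu$ satisfy*
$$er(\mathbf f,\mu)\ge\widehat{er}(\mathbf f,\mu)+c_2\sqrt{\frac{(CS+A)\log(2S)}{N}}.$$
*Moreover, $|f_b|\equiv\rho$ for every $b$.*

The proofs are in Appendices F and G. Fully unlabeled data behave like one class with $CS$ codewords, so Theorem 4 covers them too.

For fixed $p>1$, or for fixed $M$, we have $d\asymp A$ when $A\ge1$. Hence, under the conditions of Theorem 4 and for $B\le S^{O(1)}$, the worst-case gap at confidence $\delta=1/20$ is
$$\Theta\Big(\sqrt{(CS+A)\log(2S)/N}\Big).$$

The theorem of [1] asserts, for $S=1$, a gap of at most $O(N^{-3/4})+\sqrt{\log(1/\delta)/(2N)}$ over the empirical ramp loss. That loss equals $\widehat{er}$ when $|f_b|\equiv\rho$. Theorem 4 therefore contradicts the assertion: take $p=2$, $\delta=1/20$, a large fixed $A$, and let $N\to\infty$.

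## 6 Conclusions

We bounded the generalization gap of \*SHL with any number of codewords, for supervised, semi-supervised and unsupervised data. For labeled or fully unlabeled data, the bound is optimal in the range described above.

Some gaps remain. When both $B$ and $N$ are superpolynomial in $S$, Theorems 3 and 4 may differ by a factor of order $\sqrt{\log\log\min\{B,N\}}$. The lower bound does not address the factor $\min\{p',\log(eM)\}$ in $d$. Lastly, Theorem 3 is proved for the margin count and the hinge loss, and not for the smaller ramp loss.

## Appendix A: Proof of Proposition 1

Let $\mathcal P$ be the convex hull of the finitely many values of $X$. For $y\in\mathcal P$, let $-\mathcal R_0(y)$ be the supremum of $\mathbb E\sum_j\|y_j-y_{j-1}\|_\infty^2$ over finite martingales in $\mathcal P$ that start at $y$. Then $-D\le\mathcal R_0\le0$. Concatenating martingales shows that $\mathcal R=\mathcal R_0$ satisfies
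$$\mathbb E\,\mathcal R(W)\ge\mathcal R(\mathbb EW)+\mathbb E\|W-\mathbb EW\|_\infty^2\tag{10}$$
for every finitely valued $W\in\mathcal P$.

In particular, $\mathcal R_0$ is convex, and hence continuous on the relative interior of $\mathcal P$. Fix $\bar y$ in that interior and define
$$\mathcal R(y)=4\mathcal R_0\big((y+\bar y)/2\big)+4D.$$
This function is continuous on $\mathcal P$, takes values in $[0,4D]$, and satisfies (10).

Suppose $U_0,\dots,U_{j-1}$ are constructed, and let $\nu$ be the conditional law of $\sigma$ given their values. Among finite mixtures $\nu=\sum_u\pi_u\nu_u$, choose one that maximizes
$$\sum_u\pi_u\big(\mathcal R(\mathbb E_{\nu_u}X)+4^{-j}H(\nu_u)\big).$$
A maximizer exists by continuity, compactness and Carathéodory's theorem. Let $U_j$ be the mixture index.

Put $X^{-1}=\mathbb EX$ and $I_{-1}=0$. Comparison with the trivial mixture gives
$$4^{-j}(I_j-I_{j-1})\le\mathbb E\mathcal R(X^j)-\mathbb E\mathcal R(X^{j-1}).$$
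Therefore $\sum_j4^{-j}I_j\le\frac43\sum_j4^{-j}(I_j-I_{j-1})\le\frac{16}3D$, which proves (2).

No component $\nu_u$ of positive weight can be improved by a further split. Given $\nu'\ll\nu_u$, split $\nu_u=\epsilon\nu'+(1-\epsilon)\nu''$ for small $\epsilon>0$. By (10), the $\mathcal R$-term gains at least $\epsilon\|\mathbb E_{\nu'}X-\mathbb E_{\nu_u}X\|_\infty^2$. The entropy drops by $\epsilon\,\mathrm{KL}(\nu'\|\nu_u)+O(\epsilon^2)$. Letting $\epsilon\to0$ gives
$$4^j\|\mathbb E_{\nu'}X-\mathbb E_{\nu_u}X\|_\infty^2\le\mathrm{KL}(\nu'\|\nu_u).$$
By the Gibbs variational principle, the logarithm of the left side of (3) is at most $\sup_\Delta(t\Delta-4^j\Delta^2)=4^{-j}t^2/4$. ∎

## Appendix B: Proof of Proposition 2

For $S=1$, the claim follows from (3). Let $S\ge2$, drop the index $n$, and set
$$q=\log S,\qquad\tau^2=8\log(e+J/q),\qquad\xi_{j,s}=2^j(X^j_s-X^{j-1}_s),\qquad\varepsilon_{j,s}=(|\xi_{j,s}|-\tau)_+,$$
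where $1\le j\le J$.

*Large increments.* By (3) and Jensen's inequality, $\mathbb E[e^{t\xi_{j,s}}|\mathcal A_{j-1}]\le e^{t^2}$. Averaging over $t\sim N(0,1/4)$ gives $\mathbb E[e^{\xi_{j,s}^2/8}|\mathcal A_{j-1}]\le\sqrt2$. Since $e^{\varepsilon^2/8}\le1+e^{(\xi^2-\tau^2)/8}$,
$$\mathbb E\big[e^{\varepsilon_{j,s}^2/8}\,\big|\,\mathcal A_{j-1}\big]\le1+\sqrt2\,q/J.$$
Hence $\mathbb E\exp(\sum_j\varepsilon_{j,i_j}^2/8)\le e^{\sqrt2q}$ whenever each $i_j$ is $\mathcal A_{j-1}$-measurable. Jensen's inequality, with a sum over $s$ for the second bound, yields
$$\mathbb E\sum_j\varepsilon_{j,i_j}^2\le12q,\qquad\mathbb E\max_s\sum_j\varepsilon_{j,s}^2\le20q.\tag{11}$$

*A good index in hindsight.* Let $m_j$ minimize $X^j_s$ over $s$, and let $s^*=m_J$. For $0\le j\le J$, define
$$G_{j,s}=2^j(X^j_s-X^j_{m_j}),\qquad\ell_{j,s}=(G_{j,s}-2\tau)_+^2.$$
Since $X^J_{s^*}\le X^J_{m_j}$,
$$G_{j,s^*}\le\sum_{k=1}^{J-j}2^{-k}(\xi_{j+k,m_j}-\xi_{j+k,s^*}).$$
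It follows that $\ell_{j,s^*}\le2\sum_k2^{-k}(\varepsilon_{j+k,m_j}^2+\varepsilon_{j+k,s^*}^2)$. Applying (11) for each $k$ gives
$$\mathbb E\sum_j\ell_{j,s^*}\le64q.\tag{12}$$

*The selection rule.* We use the rule of [14]. Let $W_{j,s}=\exp(-\sum_{k\le j}\ell_{k,s})$, $W_j=\sum_sW_{j,s}$, $W_{-1}=S$ and $\pi_j(s)=W_{j,s}/W_j$. Draw $s_0$ from $\pi_0$. At step $j$, keep $s_{j-1}$ with probability $e^{-\ell_{j,s_{j-1}}}$, and otherwise redraw from $\pi_j$.

Condition on $U_0,\dots,U_J$. By induction, $s_j$ has law $\pi_j$, and a redraw has probability $1-W_j/W_{j-1}\le\log(W_{j-1}/W_j)$. Also,
$$\sum_s\pi_j(s)\ell_{j,s}\le\log\sum_s\pi_j(s)e^{\ell_{j,s}}=\log(W_{j-1}/W_j).$$
These logarithms sum to at most $q+\sum_j\ell_{j,s^*}$. By (12),
$$\mathbb E\sum_{j\ge1}[s_j\ne s_{j-1}]\le65q,\qquad\mathbb E\sum_{j\ge0}\ell_{j,s_j}\le65q.\tag{13}$$

*The size of a switch.* Every $s$ satisfies $G_{j,s}\le G_{j,s^*}+2G_{j-1,s}+\xi_{j,s}-\xi_{j,s^*}$. Therefore
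$$\begin{aligned}2^j|X^j_{s_j}-X^j_{s_{j-1}}|&\le G_{j,s_j}+G_{j,s_{j-1}}\\&\le10\tau+\sqrt{\ell_{j,s_j}}+2\sqrt{\ell_{j-1,s_{j-1}}}+\sqrt{\ell_{j,s^*}}+\varepsilon_{j,s_{j-1}}+\varepsilon_{j,s^*}.\end{aligned}$$
Square this and sum over the switching times. By (11)–(13), the expectation is $\lesssim q\tau^2+q\lesssim L$. Together with (13), this proves (4).

Finally,
$$2^J\big|Y-\min_sX_s\big|\le2\tau+\sqrt{\ell_{J,s_J}}+2^J\max_s|X_s-X^J_s|.$$
By (13) and (3), the right side has second moment $\lesssim\tau^2+q\lesssim L$. This proves (5). ∎

## Appendix C: Proof of Proposition 3

We use the Donsker–Varadhan inequality in the following form:
$$\mathbb E_\sigma e^{\varphi(\sigma,v)}\le1\ \text{ for every fixed }v\quad\Longrightarrow\quad\mathbb E\varphi(\sigma,V)\le I(\sigma;V).\tag{14}$$

Let $\lambda=\sqrt{NL/D}$ and $\eta_j=4^j/\lambda$, so that $\eta_j\le\lambda$. Let $\mathcal N_0=\mathbb N_N$, and let $\mathcal N_j=\{n:s_{n,j}\ne s_{n,j-1}\}$ for $j\ge1$. For $y\in\mathcal P$, with the convention $y_{n,s_{n,-1}}=0$, put
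$$u_{n,j}(y)=y_{n,s_{n,j}}-X^j_{n,s_{n,j}},\qquad v_{n,j}(y)=y_{n,s_{n,j-1}}-X^j_{n,s_{n,j}},\qquad\Pi_j=\eta_j\sum_{n\in\mathcal N_j}(u_{n,j}^2+v_{n,j}^2).$$
With $\mathcal R$ from Appendix A, define
$$\Psi_j=\max_{y\in\mathcal P}\Big\{\sum_n\sigma_ny_{n,s_{n,j}}-\lambda\mathcal R(y)-\sum_{k\le j}\Pi_k(y)\Big\}.$$
Note that $\Psi_{-1}\le0$.

By (3), each entry of $X^J$ has conditional variance at most $4^{-j}/2$ given $\mathcal A_j$. With (4), this gives $\mathbb E\sum_j\Pi_j(X^J)\lesssim NL/\lambda$. Taking $y=X^J$ in $\Psi_J$, we obtain
$$\mathbb E\sum_n\sigma_nY_n\le\mathbb E\Psi_J+4\lambda D+O(NL/\lambda).\tag{15}$$

We now bound $\Psi_j-\Psi_{j-1}$. Fix the values of the variables that generate $\mathcal A_j$, regard $\sigma$ as a free variable, and drop $j$ from $u$, $v$ and $\eta$. Let $y^0$ maximize
$$\Theta(y)=\sum_{n\notin\mathcal N_j}\sigma_ny_{n,s_{n,j}}-\lambda\mathcal R(y)-\sum_{k<j}\Pi_k(y)-\eta\sum_{n\in\mathcal N_j}v_n(y)^2.$$
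The numbers $v_n^0=v_n(y^0)$ do not depend on the signs indexed by $\mathcal N_j$. With $\Xi=\sum_{n\in\mathcal N_j}\sigma_nX^j_{n,s_{n,j}}$, we have
$$\Psi_{j-1}-\Xi\ge\Theta(y^0)+\sum_{n\in\mathcal N_j}\big(\sigma_nv_n^0+\eta(v_n^0)^2\big),\qquad\Psi_j-\Xi=\max_{\mathcal P}\Big\{\Theta+\sum_{n\in\mathcal N_j}(\sigma_nu_n-\eta u_n^2)\Big\}.$$

Add the terms $\sigma_nu_n-\eta u_n^2$ to $\Theta$ one at a time. Just before term $n$ is added, let $\Theta'$ be the objective, $y'$ its maximizer, and $u'_n=u_n(y')$. Among the signs indexed by $\mathcal N_j$, the number $u'_n$ depends only on the earlier ones.

The function $\Theta'+\lambda\mathcal R$ is concave. Applying (10) to two-point variables concentrated near $y'$ therefore gives
$$\Theta'(y)\le\Theta'(y')-\lambda\|y-y'\|_\infty^2.$$
So adding term $n$ raises the maximum by at most
$$\sup_\Delta\big\{\sigma_n(u'_n+\Delta)-\eta(u'_n+\Delta)^2-\lambda\Delta^2\big\}\le\sigma_nu'_n-\frac\eta3(u'_n)^2+\frac1{2\lambda}.$$
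Here we used $\eta\le\lambda$, the inequality $(u+\Delta)^2+\Delta^2/2\ge u^2/3$, and $|\Delta|-\lambda\Delta^2/2\le1/(2\lambda)$.

Put $z_n=u'_n-v_n^0$. Since $z_n^2/4\le(u'_n)^2/3+(v_n^0)^2$,
$$\Psi_j-\Psi_{j-1}\le\sum_{n\in\mathcal N_j}\Big(\sigma_nz_n-\frac\eta4z_n^2\Big)+\frac{|\mathcal N_j|}{2\lambda}.$$
Let $\varphi$ be $\eta/2$ times the last sum. Integrating out the signs in reverse order, with $\cosh t\le e^{t^2/2}$, gives $\mathbb E_\sigma e^\varphi\le1$. Thus (14) yields
$$\mathbb E(\Psi_j-\Psi_{j-1})\le2\lambda4^{-j}I_j+\frac{\mathbb E|\mathcal N_j|}{2\lambda}.$$
Summing over $j$ and using (2) and (4), we get $\mathbb E\Psi_J\le12\lambda D+O(NL/\lambda)$. Substituting this into (15) completes the proof. ∎

## Appendix D: Proof of Lemma 1

Under $P$, the function $h$ equals each of the constants $\pm1$ with probability $1/4$. For each $m$, with probability $1/(2M)$, it equals
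$$x\mapsto r^{-1}\|\phi_m(x)\|\operatorname{sgn}\Gamma_m(\phi_m(x)),$$
where $\Gamma_m$ is an isonormal Gaussian process on the $m$-th feature space.

For a unit vector $w$, tilt $\Gamma_m$ by the density $\sqrt{2\pi}\,\Gamma_m(w)_+$. This density has second moment $\pi$, so its relative entropy is at most $\log\pi$. For $\phi\ne0$,
$$\mathbb E\big[\Gamma_m(w)_+\operatorname{sgn}\Gamma_m(\phi)\big]=\frac{\langle w,\phi\rangle}{\sqrt{2\pi}\,\|\phi\|}.$$
Hence the tilted mean of $h(x)$ on this branch is $\langle w,\phi_m(x)\rangle/r$.

Given $f\in\mathcal F_0$, put $\omega_m=\sqrt{\theta_m}\|w_m\|/(RM^{1/(2p')})$. By Cauchy–Schwarz, $\sum_m\omega_m\le1$. Under $Q_f$, choose branch $m$ with probability $\omega_m\sqrt A/\Lambda\le\omega_m/2$, and tilt it toward $w_m/\|w_m\|$. The remaining mass is at least $1/2\ge|\beta|/\Lambda$. Split it between the two constants so that they contribute $\beta/\Lambda$ to the mean. Then $f=\Lambda\mathbb E_{Q_f}h$, and the chain rule gives
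$$\mathrm{KL}(Q_f\|P)\le\log4+\sum_m\omega_m\log_+(M\omega_m).$$

The last sum is at most $\log M$. For $p>1$, put $\epsilon=(p-1)/(p+1)$. Hölder's inequality gives $\sum_m(\sqrt{\theta_m}\|w_m\|)^{1+\epsilon}\le R^{1+\epsilon}$, which is equivalent to $\sum_m\omega_m(M\omega_m)^\epsilon\le1$. Since $\log_+t\le t^\epsilon/(e\epsilon)$, the sum is also at most $1/(e\epsilon)\le p'$. ∎

## Appendix E: Proof of Lemma 2

We start with an observation. Let $(Q^j)$ be a martingale of probability measures with $\mathrm{KL}(Q^j\|P')\le\kappa'$. Then
$$\mathbb E\,\mathrm{KL}(Q^j\|Q^{j-1})=\mathbb E\,\mathrm{KL}(Q^j\|P')-\mathbb E\,\mathrm{KL}(Q^{j-1}\|P'),$$
so Pinsker's inequality gives
$$\mathbb E\sum_j\|Q^j-Q^{j-1}\|_1^2\le2\kappa'.\tag{16}$$
Consequently, if $\chi$ is a random vector with $\|\chi\|_\infty\le1$, the set $\{\mathbb E_Q\chi:\mathrm{KL}(Q\|P')\le\kappa'\}$ has $\mathcal V^2\le2\kappa'$.

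*One frequency.* Fix $\nu\in\{\pm1\}^K$ and $v\in\mathbb R$. Let $T$ be Poisson with mean $v^2+1$, and let $h_1,h_2,\dots$ be independent draws from $Q_f$. By the Poisson generating function,
$$e^{\mathrm iv\nu_if(x)/\Lambda}=e\cdot\mathbb E\prod_{k\le T}\frac{v^2+\mathrm iv\nu_ih_k(x)}{v^2+1}.$$
Each factor has modulus at most $1$. The law of $(T,h_1,\dots,h_T)$ has relative entropy at most $(v^2+1)\kappa$ with respect to its counterpart under $P$. So, as $f$ varies, these exponentials form a set with $\mathcal V\le e\sqrt{2(v^2+1)\kappa}$.

*All frequencies.* The function $\psi(u)-\psi(u+2\Lambda)$ agrees with $\psi$ on $[-\Lambda,\Lambda]$ and is supported inside $(-3\Lambda,\Lambda)$. Expand it on that interval as $\sum_{t\in\mathbb Z}c_te^{\mathrm i\pi tu/(2\Lambda)}$. Integrating by parts once, and then three times, gives
$$|tc_t|\le c'_\psi\min\{1,\Lambda^2/t^2\}.$$
Hence $\sum_t|tc_t|\lesssim c'_\psi\Lambda$. The constant term has no variation. By Minkowski's inequality, the part $\mathcal G_\nu$ of $\mathcal G_\psi$ with fixed $\nu$ satisfies
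$$\mathcal V(\mathcal G_\nu)\lesssim c'_\psi\Lambda\sqrt\kappa\lesssim c'_\psi\sqrt d.$$

*All sign vectors.* Now let $(\nu,f)$ be random, with array $g\in\mathcal G_\psi$. Let $\pi_j$ be the law of $\nu$ given $\mathcal A_j$, and let $g^j_\nu=\mathbb E[g|\mathcal A_j,\nu]$. Then
$$\mathbb E[g|\mathcal A_j]-\mathbb E[g|\mathcal A_{j-1}]=\sum_\nu(\pi_j-\pi_{j-1})(\nu)\,g^{j-1}_\nu+\sum_\nu\pi_j(\nu)\,(g^j_\nu-g^{j-1}_\nu).$$
For the first term, apply (16) with $P'$ uniform. For the second, apply Jensen's inequality and then condition on $\nu$. This gives
$$\mathcal V(\mathcal G_\psi)^2\le4K\log2+2\max_\nu\mathcal V(\mathcal G_\nu)^2.\qquad∎$$

## Appendix F: Proof of Theorem 3

Rescale so that $\rho=1$. Since $|f-\beta|\le\sqrt A$, clipping $\beta$ to $[-1-\sqrt A,1+\sqrt A]$ changes neither $er$, nor $\widehat{er}$, nor $\psi(\pm f)$ for any $\psi$ as in Lemma 2. We may therefore work with $\mathcal F_0$.

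For a fixed sample, list $\mathcal I_{l_n}$ as $i(n,1),\dots,i(n,S_*)$, with repetitions if needed. The array
$$X_{n,s}=\frac1B\sum_b\psi\big(\mu_{i(n,s),b}f_b(x_n)\big)\tag{17}$$
lies in the convex hull of a set obtained from $\mathcal G_\psi$ by selecting and repeating coordinates. By Lemma 2, Sec. 4 applies with $S_*$ columns and some $D\asymp K+d$. We assume $N\ge D$, since otherwise the theorem is trivial.

*Proof of (9).* Choose a smooth $\chi:\mathbb R\to[0,1]$, supported in $(-1,1)$ and equal to $1$ near $0$. Define $\psi$ by
$$2\psi(u)=[u\le0]+\chi(u)\big(1-u-[u\le0]\big).$$
Then $\psi$ satisfies the conditions of Lemma 2, and $[u\le0]\le2\psi(u)\le(1-u)_+$. Now (9) follows from (6) and (7).

*Proof of (8).* We stop the process of Sec. 4 at precision $1/B$, and handle finer scales by rounding the bits. Fix a smooth $\psi$ with $[u\le1/3]\le\psi(u)\le[u<2/3]$.

**Step 1: a surrogate loss.** For each $b$, draw independent votes $h_{b,1},h_{b,2},\dots$ from $Q_{f_b}$. For $t\ge0$, let
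$$T_t=8^t\lceil B\Lambda^2\rceil,\qquad a_t=2^{-t}/3,\qquad f_b^t=\frac{\Lambda}{T_t}\sum_{k\le T_t}h_{b,k}.$$
At a point $(x,l)$, define
$$Z_t^-=\min_{i\in\mathcal I_l}\frac1B\sum_b[\mu_{i,b}f^t_b(x)\le a_t],\qquad Z_t^+=\min_{i\in\mathcal I_l}\frac1B\sum_b[\mu_{i,b}f_b^t(x)<1-a_t].$$
Let $Z_0=\min_{i\in\mathcal I_l}\frac1B\sum_b\psi(\mu_{i,b}f_b^0(x))$, which lies in $[Z_0^-,Z_0^+]$. For $t\ge1$, let $Z_t$ be the point of $[Z_t^-,Z_t^+]$ nearest to $Z_{t-1}$.

Let $E_t$ be the event $\max_b|f_b^t(x)-f_b(x)|\le a_t/4$. By Hoeffding's inequality, it fails with probability at most $2Be^{-2^tB/288}$. On $E_{t-1}\cap E_t$ we have $|f_b^t(x)-f_b^{t-1}(x)|\le a_{t-1}-a_t$, and so $[Z_{t-1}^-,Z_{t-1}^+]\subset[Z_t^-,Z_t^+]$. Hence
$$\Pr(Z_t\ne Z_{t-1})\le4Be^{-2^tB/576}.\tag{18}$$

By the Borel–Cantelli lemma, almost surely $E_t$ holds for all large $t$, and $Z_t$ settles at a value $Z_\infty$. On $E_t$, the interval $[Z_t^-,Z_t^+]$ lies between the two losses that define $er$ and $\widehat{er}$. The function $g_{\mathbf f,\mu}(x,l)=\mathbb EZ_\infty$ therefore lies between those losses as well. By (7), it suffices to bound the Rademacher complexity of these functions.

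**Step 2: its complexity.** Fix the sample, and let $(\mathbf f,\mu)$ be any function of $\sigma$. Let $J$ be the largest integer with $4^J\le\min\{B^2,N/D\}$, and put $L=L(S_*,J)$. Apply Sec. 4 to the array (17). Given $\sigma$, draw the votes independently of $\mathcal A_J$. Write $Z_t\in[0,1]^N$ for the vector of values on the sample. Then
$$\mathbb E\sum_n\sigma_ng_{\mathbf f,\mu}(x_n,l_n)=\mathbb E\langle\sigma,Y\rangle+\mathbb E\langle\sigma,Z_0-Y\rangle+\sum_{t\ge1}\mathbb E\langle\sigma,Z_t-Z_{t-1}\rangle.\tag{19}$$
The first term is $\lesssim\sqrt{NDL}$ by Proposition 3.

For the other terms, let $z$ be a function of a random variable $V$. Applying (14) to $\alpha\langle\sigma,z\rangle-\alpha^2\|z\|_2^2/2$ and optimizing over $\alpha$ gives
$$\mathbb E\langle\sigma,z\rangle\le\sqrt{2I(\sigma;V)\,\mathbb E\|z\|_2^2}.\tag{20}$$

Let $V_t$ consist of $\mu$ and the first $T_t$ votes of every bit. It determines $Z_0,\dots,Z_t$, and by Lemma 1,
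$$I(\sigma;V_t)\le BK\log2+BT_t\kappa\lesssim8^tB^2D.$$
By (18) and (20), the series in (19) is at most a constant times
$$\sqrt{ND}\sum_{t\ge1}(2^tB)^{3/2}e^{-2^tB/1152}\lesssim\sqrt{ND}.$$

It remains to bound the middle term. Given $\sigma$, replace $f_b$ by $f_b^0$ in (17). By Taylor's formula, each entry acquires a bias $\lesssim\Lambda^2/T_0\le1/B$. Each entry is a function of $BT_0$ independent votes, with bounded differences $\lesssim\Lambda/(BT_0)$. By McDiarmid's inequality, it is sub-Gaussian with variance proxy $\lesssim B^{-2}$. Hence
$$\mathbb E\big(Z_{0,n}-\min_sX_{n,s}\big)^2\lesssim B^{-2}\log(2S_*).$$
With (5), this gives $\mathbb E\|Z_0-Y\|_2^2\lesssim4^{-J}NL$. By conditional independence and (2),
$$I(\sigma;\mathcal A_J,V_0)\le\min\{N,\ I_J+I(\sigma;V_0)\}\lesssim\min\{N,B^2D\}\lesssim4^JD.$$
By (20), the middle term is $\lesssim\sqrt{NDL}$.

The empirical Rademacher complexity is thus $\lesssim\sqrt{DL/N}$. Since $J\le2\log\min\{B,N\}$, inequality (8) follows. ∎

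## Appendix G: Proof of Theorem 4

We take all kernels equal to $r^2\langle\varphi(x),\varphi(x')\rangle$, where $\|\varphi(x)\|=1$. With $\theta_m=M^{-1/p}$, the class $\mathcal F$ contains $\rho\langle w,\varphi(\cdot)\rangle+\beta$ whenever $\|w\|^2\le A$. Every $f_b$ below takes only the values $\pm\rho$.

The distribution is uniform on a set of $n\ge2$ labeled points. In each construction, $N\ge100n$ holds if $c_1$ is large. Let $T$ be the set of points sampled at least $N/n+\frac16\sqrt{N/n}$ times.

Each count has standard deviation at least $\sqrt{N/(2n)}\ge\sqrt{50}$. The threshold is therefore within a quarter of a standard deviation of the mean. By the Berry–Esseen theorem, each point lies in $T$ with probability at least $0.4-0.56/\sqrt{50}>0.3$. Hence
$$\Pr(|T|\ge n/5)\ge1/8.$$
We work on this event.

*The case $S\le400$.* Use either one input with $C$ possible labels, or $\lfloor A\rfloor$ orthonormal inputs with one label, whichever gives the larger $n$. Take all bits equal, and all codewords within a class equal. Their signs can be chosen so that the loss is the indicator of the complement of $T$. The gap is then at least $\frac1{30}\sqrt{n/N}$, which suffices. From now on, $S>400$.

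*A reduction.* Suppose we have a hash function $\mathbf h$ with $B_0\le B/4$ bits, and at most $S-1$ codewords per class. Let $\pi(x,l)$ be the largest value of $\langle\mu_i,\mathbf h(x)\rangle/B_0$ over the codewords of class $l$, or $-\infty$ if there are none. Suppose that, for some $\tau\in[0,1]$ and $\gamma>0$,
$$\pi\le\tau\ \text{ outside }T,\qquad\pi\ge\tau+\gamma\ \text{ on at least }n/20\text{ points}.\tag{21}$$
Rounding $\tau$ down to a multiple of $1/B_0$ preserves (21).

Replace $\mathbf h$ by $(\mathbf h,-\mathbf h,\mathbf 1_{2B_0})$. Replace each codeword by $(\mu_i,-\mu_i,\nu_0)$, where the entries of $\nu_0$ sum to $0$. Fill all unused codeword slots with $(\mathbf 1_{2B_0},\nu_1)$, where the entries of $\nu_1$ sum to $2B_0\tau$. Repeat this block $\lfloor B/(4B_0)\rfloor$ times, and pad everything with $+1$.

The loss is now a constant minus $\omega(\pi-\tau)_+$, for some $\omega\ge1/8$. The subtracted term vanishes outside $T$, so
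$$er-\widehat{er}\ge\frac18\cdot\frac n{20}\cdot\frac{\gamma}{6\sqrt{nN}}=\frac{\gamma}{960}\sqrt{\frac nN}.\tag{22}$$
We give two constructions that satisfy (21). The better of them proves the theorem.

*The term $A\log S$.* Let $m=\lfloor\frac12\log_2(S-1)\rfloor$. Use one label and the inputs $(i,j)\in\mathbb N_{\lfloor A/2\rfloor}\times\mathbb N_m$, with $\varphi(i,j)=(e_i,e_j)/\sqrt2$.

By Hoeffding's inequality and a union bound, there is a map $F$ from the subsets of $\mathbb N_m$ to $\{\pm1\}^{12m}$ under which distinct subsets have normalized inner product at most $1/2$. With $T_i=\{j:(i,j)\in T\}$, set
$$\mathbf h(i,j)=\big(F(T_i),F(\{j\})\big).$$
Each bit depends only on $i$ or only on $j$. It is therefore realized with $\|w\|^2\le\max\{A,2m\}=A$.

Use the codewords $(F(W),F(\{j\}))$ with $j\in W\subset\mathbb N_m$. There are at most $4^m\le S-1$ of them. Then $\pi=1$ on $T$ and $\pi\le3/4$ elsewhere. So (22) gives a gap $\gtrsim\sqrt{A\log S/N}$.

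*The term $CS\log S$.* Let $a$ be the largest odd integer with $400^a\le S-1$, and let $v=a\lfloor\sqrt{S-1}\rfloor$. Then $a\asymp\log S$ and $v\ge a20^a$. Use all inputs $(i,j)\in\mathbb N_v^2$ with all $C$ labels, so that $n=Cv^2\asymp CSa^2$.

Within each class, view $T$ as a bipartite graph. If such a graph has at least $v^2/10$ edges, convexity gives
$$\sum_i\binom{\deg i}{a}\ge\frac{v\,(v/20)^a}{a!}\ge a\binom va.$$
The graph therefore contains a complete block $I\times I'$ with $|I|=|I'|=a$. Remove such blocks greedily. This uses at most $v^2/a^2\le S-1$ blocks per class, and covers at least $|T|-n/10\ge n/10$ points in total.

Let $B_1=\lceil256a\log(160Sv)\rceil=O(\log^2S)$. Draw $u_1,\dots,u_v$ uniformly from $\{\pm1\}^{B_1}$, independently of each other and of the sample. Set
$$\mathbf h(i,j)=(u_i,u_j),\qquad\varphi=\mathbf h/\sqrt{2B_1}.$$
Each bit is realized with $\|w\|^2=2B_1\le A$. To the block $I\times I'$, assign the codeword $(\mu_I,\mu_{I'})$, where $\mu_I=\operatorname{sgn}\sum_{i\in I}u_i$.

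The quantity $\langle\mu_I,u_i\rangle/B_1$ has mean $\gamma_a[i\in I]$, where, by Khintchine's inequality,
$$\gamma_a=\frac1a\,\mathbb E|\sigma_1+\dots+\sigma_a|\ge\frac1{\sqrt{2a}}.$$
Call a class *good* if all of its at most $2Sv$ such quantities are within $\gamma_a/8$ of their means. By Hoeffding's inequality, a class fails to be good with probability at most $4Sv\,e^{-B_1/(256a)}\le1/40$. By Markov's inequality, with probability at least $1/2$, at most $C/20$ classes fail. Discard their codewords.

At least $n/20$ points remain covered, and on them $\pi\ge7\gamma_a/8$. A point outside $T$ lies in no block of its class, so there $\pi\le5\gamma_a/8$. Thus (21) holds with $\gamma=\gamma_a/4$, and (22) gives a gap $\gtrsim\sqrt{CS\log S/N}$.

The construction succeeds with probability at least $1/16$ over the sample and the vectors $u_i$. Some fixed choice of these vectors, and hence of the kernels, therefore succeeds with probability at least $1/16$ over the sample. ∎
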